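\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsthm,amsfonts,amssymb,amsmath}
\newcommand{\tO}{\tilde O}
\newcommand{\thr}{\triangleright}
\newcommand{\tr}{\mathrm{tr}_\ell}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}

\title{Quantum Circuits without QRAM for the $(\max,\min)$-Product\\ and the Leading Bits of the Distance Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Le Gall and Nishimura gave quantum algorithms for the $(\max,\min)$-product of two $n\times n$ matrices, in time $O(n^{2.473})$, and for $\ell$ leading bits of their distance product, in time $O(2^{0.64\ell}n^{2.46})$. Both assume memory that can be read in superposition at unit cost (QRAM), as does the recent $\tO(n^{29/12})$-time algorithm for the first problem. For entries described by $\polylog(n)$ bits, we prove the following.
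\begin{itemize}
\item A quantum circuit with $\tO(2^{\ell/3}n^{29/12})$ elementary gates, using no QRAM and no oracle, computes the exponent and the first $\ell$ mantissa bits of every entry of the distance product of two nonnegative floating-point matrices. The case $\ell=0$ contains the $(\max,\min)$-product and gives all-pairs bottleneck paths.
\item For the leading bits of the distance product of integer matrices, $O(2^{0.388\ell}n^{2.404})$ gates suffice. Classically, both problems can be solved in time $\tO(2^{\ell/2}n^{21/8})$.
\item For each fixed $0<b\le 1/2$ there is a $\delta>0$ such that the $(\max,\min)$-product of an $n\times n^b$ and an $n^b\times n$ matrix takes quantum time $O(n^{2+b/3-\delta})$, using classical random access only.
\end{itemize}
For the square $(\max,\min)$-product we remove the QRAM assumption and generalize the problem, but we do not lower the exponent $29/12$.
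\end{abstract}

\section{Introduction}

\noindent{\bf Background.}
The $(\max,\min)$-product of two $n\times n$ matrices $A$ and $B$ has entries $\max_k\min(A[i,k],B[k,j])$. Their distance product has entries $\min_k(A[i,k]+B[k,j])$. Repeated squaring with the first solves all-pairs bottleneck paths, and with the second all-pairs shortest paths. One quantum search per entry computes either product in time $\tO(n^{5/2})$.\footnote{A bound $\tO(T)$ means that $O(Tn^\nu)$ is achievable for every fixed $\nu>0$.}

Le Gall and Nishimura~\cite{LN} were the first to go below this bound. Their main theorem computes the $(\max,\min)$-product in time $O(n^{2.473})$. In November 2026 this was improved to $\tO(n^{(5+\omega)/3})$, as reported by Senge~\cite[Section 10.12.2]{LAIF}. Here $\omega$ is the exponent of matrix multiplication. Since $\omega\le 9/4$~\cite{OpenAI}, the best known exponent is $29/12\approx 2.417$. Classically, the bound $\tO(n^{(3+\omega)/2})$ of Duan and Pettie~\cite{DP} stood until Uzna\'nski~\cite{UznMinMax} obtained $O(n^{21/8-c})$ for some $c>0$.

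For the distance product, these methods give only the leading bits, and there are two ways to count them. In the \emph{fixed-point} version, bits are counted from a common upper bound on all entries. Vassilevska and Williams~\cite{VW} computed $\ell$ such bits in time $\tO(2^\ell n^{(3+\omega)/2})$. The second result of~\cite{LN} reduces this to $\tO(2^{0.96\ell}n^{(3+\omega)/2})$ classically and to $\tO(2^{0.64\ell}n^{(5+\omega)/3})$ quantumly.

In the \emph{floating-point} version, bits are counted from each entry's own leading bit, and magnitudes may vary exponentially. Bringmann, K\"unnemann and W\k{e}grzycki~\cite{BKW} showed that relative error $2^{-\ell}$ can be achieved with $\tO(2^\ell)$ calls to the $(\max,\min)$-product. Together with~\cite{LAIF}, this takes quantum time $\tO(2^\ell n^{29/12})$.

All these quantum bounds charge one step for reading a table of at least $n^2$ words at an address in superposition. We call this the QRAM assumption. A circuit for a single such read has size $\Omega(n^2)$, so the bounds are not, as they stand, bounds on the number of gates.\vspace{2mm}

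\noindent{\bf Our results.}
Throughout, matrix entries are described by $\polylog(n)$ bits. For a real number $v>0$ and an integer $\ell\ge0$, put
\[
e(v)=\floor{\log_2 v},\qquad \tr(v)=2^{e(v)-\ell}\floor{v/2^{e(v)-\ell}},
\]
and let $\tr(0)=0$ and $\tr(\infty)=\infty$. Thus $\tr$ keeps the leading bit and the $\ell$ bits after it.

\begin{theorem}\label{th:float}
Let $A$ and $B$ be $n\times n$ matrices whose entries are nonnegative floating-point numbers or $\infty$, let $C$ be their distance product, and let $0\le\ell\le\polylog(n)$. A quantum circuit with
\[
\tO\big(2^{\ell/3}n^{(5+\omega)/3}\big)\le \tO\big(2^{\ell/3}n^{29/12}\big)
\]
elementary gates, using no QRAM and no oracle, computes $\tr(C[i,j])$ for all $i,j$ with high probability. A deterministic classical algorithm does the same in time $\tO(2^{\ell/2}n^{(3+\omega)/2})$.
\end{theorem}

The case $\ell=0$ contains the $(\max,\min)$-product. Indeed, rank the $2n^2$ input entries in decreasing order, breaking ties arbitrarily, and replace the entry of rank $r$ by $2^r$. The leading bit of $2^r+2^{r'}$ then identifies the smaller of the two original entries.

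\begin{corollary}\label{cor:maxmin}
The $(\max,\min)$-product of two $n\times n$ matrices, and all-pairs bottleneck path values in an $n$-vertex directed graph, can be computed with high probability by quantum circuits with $\tO(n^{(5+\omega)/3})\le O(n^{2.417})$ elementary gates.
\end{corollary}

This improves the main theorem of~\cite{LN} in both the exponent and the model. Compared with~\cite{LAIF}, the corollary improves the model only: \emph{we have not obtained an exponent below $29/12$ for square matrices}, even with QRAM.

For growing $\ell$, Theorem~\ref{th:float} improves the running time as well. It replaces the factor $2^\ell$ by $2^{\ell/3}$, and it returns exact bits rather than an approximation. The precision available in less than $n^{5/2}$ time grows from $\frac1{12}\log_2 n$ bits to $\frac14\log_2 n$ bits. For approximate all-pairs shortest paths with floating-point weights, the factor $1/\varepsilon$ of~\cite{BKW} becomes $\varepsilon^{-1/3}$ quantumly and $\varepsilon^{-1/2}$ classically (Corollary~\ref{cor:apsp}).

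The same method improves the second result of~\cite{LN}, where entries may be negative.

\begin{theorem}\label{th:fixed}
Let $A$ and $B$ be $n\times n$ matrices over $\mathbb Z\cup\{\infty\}$ with distance product $C$. Let $W\le 2^{\polylog(n)}$ be a power of two, and let $0\le\ell\le\log_2W$. A quantum circuit with
\[
\min\Big\{\tO\big(2^{\ell/3}n^{(5+\omega)/3}\big),\ O\big(2^{0.388\ell}n^{2.404}\big)\Big\}
\]
elementary gates computes, with high probability, $\floor{2^\ell C[i,j]/W}$ for all $(i,j)$ with $0\le C[i,j]<W$. A deterministic classical algorithm does the same in time $\tO(2^{\ell/2}n^{(3+\omega)/2})$.
\end{theorem}

The gain in $\ell$ does not come from faster matrix multiplication. With the current rectangular bounds~\cite{ABZ,UznRect}, the analysis of~\cite{LN} also gives exponent $2.404$ at $\ell=0$, but it reaches $5/2$ at $\ell\approx0.166\log_2n$. Ours reaches $5/2$ at $\ell=0.25\log_2n$.

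Finally, consider the $(\max,\min)$-product with inner dimension $n^b$. The balance between multiplication and search that gives $(5+\omega)/3$ for square matrices gives exponent $2+b/3$ when $b\le1/2$. In this range we can go below that balance.

\begin{theorem}\label{th:thin}
For every fixed $0<b\le1/2$ there is a $\delta>0$ such that the $(\max,\min)$-product of an $n\times\ceil{n^b}$ matrix and an $\ceil{n^b}\times n$ matrix can be computed, with high probability, in time $O(n^{2+b/3-\delta})$ by a classical random access machine that runs quantum circuits without QRAM.
\end{theorem}

Two ideas are behind Theorems~\ref{th:float} and~\ref{th:fixed}. The first is that one comparison of fractional parts decides the carry into the leading bits, for all $2^\ell$ possible values of those bits at once. The precision then affects only the algebraic part of the algorithm, whereas in~\cite{LN} it also multiplies the search space by $2^\ell$. The second is to organize the search as about $n^2$ simultaneous Grover searches over a table of about $n^2$ words. One sorting network then serves all their memory accesses at polylogarithmic cost each. This way of sharing memory is due to Beals et al.~\cite{Beals}. Theorem~\ref{th:thin} also uses a data structure of Uzna\'nski~\cite{UznMinMax}. Other sources are credited where they are used.

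\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$. A \emph{word} has $\polylog(n)$ bits. A \emph{floating-point number} has the form $f2^x$, where $f$ and $x$ are integers with $0\le f<2^w$ and $|x|<2^w$, for some $w=\polylog(n)$. The minimum of the empty set is $\infty$. High probability means probability at least $1-n^{-c}$ for any chosen constant $c$.\vspace{2mm}

\noindent{\bf Fast matrix multiplication.}
Let $\omega(a,b,c)$ be the exponent of multiplying an $n^a\times n^b$ matrix by an $n^b\times n^c$ matrix in characteristic zero, so that $\omega=\omega(1,1,1)$.

\begin{fact}[\cite{OpenAI,ABZ,UznRect}]\label{fact:rect}
We have $\omega(1,k,1)=2$ for $0\le k\le1/2$, and $\omega(1,k,1)\le1+k+\frac1{4k}$ for $k\ge1/2$. In particular, $\omega\le9/4$.
\end{fact}

\begin{fact}\label{fact:poly}
Let $1\le L\le\poly(n)$. Consider an $n^a\times n^b$ matrix and an $n^b\times n^c$ matrix whose entries are zero or monomials $z^r$ with $0\le r\le L$. Their product over $\mathbb Z[z]$ has Boolean circuits of size $\tO(Ln^{\omega(a,b,c)})$.
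\end{fact}

Fact~\ref{fact:poly} is standard; see~\cite{AGM} for its use in distance products. Substitute for $z$ a power of two just above the inner dimension. Then evaluate a tensor power of a fixed rational bilinear identity modulo a large enough power of a prime that divides none of its denominators. The numbers have $O(L\log n)$ bits, so each operation takes $\tO(L)$ gates.\vspace{2mm}

\noindent{\bf Quantum circuits.}
A circuit receives the matrices as bit strings. It uses Hadamard, NOT and Toffoli gates on arbitrary wires, ancillas in state $|0\rangle$, and computational basis measurements. Its \emph{size} counts all gates, including those that do classical work. Our circuits depend only on the dimensions and the parameters, and a circuit of size $T$ can be generated in time $\tO(T)$. Our size bounds are therefore also time bounds in the model of~\cite{LN}.

Sorting $s$ words~\cite{Batcher} and computing segmented prefix sums or minima take $\tO(s)$ gates. With these operations we can group records by a key, number the groups, cut them into blocks, and take the minimum of each group. Arrays are always padded to their worst-case length.

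A \emph{local procedure} is a deterministic procedure that runs in $\polylog(n)$ time with read access to a table. Binary search is an example.

\begin{lemma}[cf.~\cite{Beals}]\label{lem:lookup}
Let $s,s'\le\poly(n)$. A Boolean circuit of size $\tO(s+s')$ can evaluate a local procedure on $s'$ arguments, with a common table of $s$ words.
\end{lemma}

A \emph{candidate list} of length $N$ is a local procedure that maps each index in $[N]$ either to ``void'' or to a pair consisting of a \emph{slot} and a \emph{value}. The list is never written out. The following lemma is our only quantum step.

\begin{lemma}\label{lem:search}
Let $N,s\le\poly(n)$. Consider a candidate list of length $N$ with at most $s$ slots and a table of at most $s$ words. A quantum circuit of size $\tO(s+\sqrt{Ns})$ takes the table as input and finds, with high probability, the least value in every slot.
\end{lemma}

The corresponding query bound is due to D\"urr, Heiligman, H{\o}yer and Mhalla~\cite{DHHM}. Classically, one scans the list in time $\tO(s+N)$. Both lemmas are proved in the appendix.

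\section{Threshold and Rounded Matrix Multiplication}\label{sec:core}

This section treats two auxiliary products. The first handles sums in which one term is negligible, and the second handles sums of comparable terms. In both, matrix multiplication reduces the problem to a short candidate list with a table of only $\tO(n^2)$ words, and Lemma~\ref{lem:search} finishes the computation.

\begin{definition}
The \emph{threshold product} of two matrices with ordered entries is
\[
(A\thr B)[i,j]=\min\{A[i,k] : B[k,j]\le A[i,k]\}.
\]
\end{definition}

The $(\min,\max)$-product is the entrywise minimum of $A\thr B$ and $(B^T\thr A^T)^T$. Reversing the order gives the $(\max,\min)$-product. The decomposition in the next proof is a form of the row and column balancing of Duan and Pettie~\cite{DP}.

\begin{proposition}\label{prop:thr}
Let $0<b\le1$, $d=\ceil{n^b}$ and $t\in[d]$. The threshold product of an $n\times d$ matrix $A$ and a $d\times n$ matrix $B$ can be computed with high probability by a quantum circuit of size
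\[
\tO\big(t\,n^{\omega(1,b,1)}+n^2\sqrt{d/t}\,\big),
\]
and deterministically in classical time $\tO(t\,n^{\omega(1,b,1)}+n^2d/t)$.
\end{proposition}

\begin{proof}
Sort the $2nd$ entries together, placing entries of $B$ before equal entries of $A$, and replace each entry by its rank. Call a triple $(i,k,j)$ \emph{valid} if $B[k,j]<A[i,k]$. For each $(i,j)$ we need the least $A[i,k]$ over the valid triples.

Put $g=\ceil{d/t}$ and $h=\ceil{n/t}$. Divide the ranks into at most $t$ intervals, called \emph{levels}, each of length at most $\ceil{2nd/t}\le\min(2ng,2dh)$. Within each level we form two kinds of blocks.
\begin{itemize}
\item For each $i$, sort the entries of row $i$ of $A$ that lie in the level, and cut them into \emph{pieces} of $g$ consecutive entries.
\item For each $k$, sort together the entries of column $k$ of $A$ and of row $k$ of $B$ that lie in the level, and cut them into \emph{segments} of $h$ consecutive entries.
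\end{itemize}
Only the last block of each list may be shorter. Hence a level has at most $3n$ pieces and at most $3d$ segments. Write $i_p$ for the row of a piece $p$, and $k_\sigma$ for the index $k$ of a segment $\sigma$. For each level $r$, define Boolean matrices indexed by its pieces and segments:
\[
X_r[p,\sigma]=1\iff A[i_p,k_\sigma]\in p\cap\sigma,
\qquad
Y_r[\sigma,j]=1\iff B[k_\sigma,j]<\min\sigma .
\]

Consider a valid triple $(i,k,j)$, and let $\sigma$ be the segment containing $A[i,k]$. Call the triple \emph{far} if $B[k,j]<\min\sigma$. If it is not far, then $\min\sigma\le B[k,j]<A[i,k]$, so $B[k,j]\in\sigma$. By construction, $(X_rY_r)[p,j]>0$ exactly when some far triple $(i_p,k,j)$ has $A[i_p,k]\in p$.

Compute all the products $X_rY_r$. The pieces of row $i$, over all levels, are ordered by their entries. Let $p(i,j)$ be the lowest of them whose product entry in column $j$ is positive, if there is one. Now consider the following triples:
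\begin{enumerate}
\item[(a)] for each $(i,j)$, the at most $g$ triples with $A[i,k]\in p(i,j)$;
\item[(b)] for each $(i,k)$, the at most $h$ triples with $B[k,j]$ in the segment of $A[i,k]$.
\end{enumerate}
Each valid triple among them is a candidate with slot $(i,j)$ and value $A[i,k]$. All other positions of the list are void.

The optimal triple for $(i,j)$, when it exists, is a candidate. If it is not far, it appears in (b). If it is far, then its piece is $p(i,j)$, because no lower piece contains a valid triple for $(i,j)$. It then appears in (a).

It remains to bound the cost. The pieces and segments are stored in sorted arrays of $O(n^2)$ words, built with $\tO(n^2)$ gates. Each entry of $X_r$ and $Y_r$ is given by a local procedure, so Lemma~\ref{lem:lookup} builds all these matrices with $\tO(tn^2)$ gates. Their products cost $\tO(tn^{\omega(1,b,1)})$. Extracting all $p(i,j)$ by sorting costs $\tO(tn^2)$.

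The candidate list has length $n^2g+ndh=O(n^2d/t)$. Its table consists of the input, the sorted arrays and the values $p(i,j)$, and so has $O(n^2)$ words. Lemma~\ref{lem:search} gives the quantum bound, and scanning the list gives the classical bound.
\end{proof}

We now define the second product. Its colors will stand for orders of magnitude.

\begin{definition}
An instance of the \emph{rounded product} with integer range $L$ consists of:
\begin{itemize}
\item a set of \emph{links}, each of which has a \emph{color};
\item \emph{left records} $(i,\kappa,x)$ and \emph{right records} $(\kappa,j,y)$, where $i,j\in[n]$, $\kappa$ is a link, and $x,y\in[0,L)$ are binary fixed-point numbers;
\item a color $\chi[i,j]$ for each $(i,j)\in[n]^2$.
\end{itemize}
Links, colors and numbers are words. There is at most one left record for each $(i,\kappa)$ and at most one right record for each $(\kappa,j)$. The total number of records is $m\le n^2\polylog(n)$. A \emph{match} for $(i,j)$ is a pair of records $(i,\kappa,x)$ and $(\kappa,j,y)$ whose common link has color $\chi[i,j]$. The output $D[i,j]$ is the minimum of $\floor{x+y}$ over the matches for $(i,j)$.
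\end{definition}

The algorithm combines Matou\v{s}ek's bucketing for dominance~\cite{Mat}, the encoding of small weights by polynomials~\cite{AGM}, and the separation of large and small color degrees used for monochromatic triangles (see~\cite{LPV}). The buckets are formed from fractional parts only, so the number of candidates does not depend on $L$.

\begin{proposition}\label{prop:round}
Let $1\le L\le\poly(n)$ and $t\in[n]$. The rounded product can be computed with high probability by a quantum circuit of size
\[
\tO\big(L\,t\,n^\omega+n^{5/2}/\sqrt t\,\big),
\]
and deterministically in classical time $\tO(Ltn^\omega+n^3/t)$. If there is only one color, the term $Ltn^\omega$ can be replaced by $Ln^{\omega(1,1+\log_nt,1)}$.
\end{proposition}

\begin{proof}
Write $\{x\}=x-\floor x$. Give a left record the key $\{x\}$ and a right record the key $1-\{y\}$. Sort the records of each link by key, placing right records first in case of a tie. Since $\{x\}+\{y\}\ge1$ is equivalent to $1-\{y\}\le\{x\}$, a left and a right record of the same link satisfy
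\begin{equation}\label{eq:carry}
\floor{x+y}=\floor x+\floor y+
\begin{cases}1&\text{if the right record comes first,}\\0&\text{otherwise.}\end{cases}
\end{equation}

Put $h=\ceil{n/t}$. Cut the list of each link into \emph{segments} of $h$ consecutive records, the last possibly shorter. A link is \emph{long} if it has more than $h$ records. The long links have at most $2m/h$ segments in total.

The \emph{piece} $(i,c)$ is the set of left records with first coordinate $i$ and a link of color $c$. A piece is \emph{long} if it has more than $h$ records, and \emph{short} otherwise. There are at most $m/h$ long pieces, and at most $n$ of any one color.\vspace{2mm}

\noindent{\bf Step 1: search.}
We list two kinds of matches, each with slot $(i,j)$ and value $\floor{x+y}$.
\begin{enumerate}
\item[(a)] Matches whose records lie in the same segment. They are indexed by a left record and a position in its segment.
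\item[(b)] Matches for pairs $(i,j)$ whose piece $(i,\chi[i,j])$ is short. They are indexed by $(i,j)$ and a position in that piece. The right record, if it exists, is found by binary search.
\end{enumerate}
Indices that do not describe such a match are void. The list has length $(m+n^2)h=\tO(n^3/t)$. Its table consists of $\chi$ and sorted copies of the records, and has $\tO(n^2)$ words. By Lemma~\ref{lem:search}, the minima over these matches cost $\tO(n^{5/2}/\sqrt t)$ gates. Classically they cost $\tO(n^3/t)$ time.\vspace{2mm}

\noindent{\bf Step 2: algebra.}
Every remaining match has its left record in a long piece, and its two records in different segments. Its link is therefore long.

We define matrices $X$ and $Y$ over $\mathbb Z[z]$. The rows of $X$ are the long pieces. The columns of $X$ and the rows of $Y$ are the segments of long links. The columns of $Y$ are indexed by $[n]$. For a segment $\sigma$ of a link $\kappa$ of color $c$, set
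\begin{align*}
X[(i,c),\sigma]&=z^{\floor x}&&\text{if a record $(i,\kappa,x)$ lies in $\sigma$,}\\
Y[\sigma,j]&=z^{\floor y+1}&&\text{if a record $(\kappa,j,y)$ comes before $\sigma$,}\\
Y[\sigma,j]&=z^{\floor y}&&\text{if a record $(\kappa,j,y)$ comes after $\sigma$.}
\end{align*}
All other entries are zero. Suppose that the piece $(i,\chi[i,j])$ is long. By~\eqref{eq:carry}, the entry $(XY)[(i,\chi[i,j]),j]$ is the sum of $z^{\floor{x+y}}$ over the remaining matches for $(i,j)$. There is no cancellation, so its lowest degree is the minimum we need, taken to be $\infty$ for the zero polynomial.\vspace{2mm}

\noindent{\bf Cost of Step 2.}
The matrix $X$ has $O(m/h)=\tO(nt)$ rows and columns. With only one color it has at most $n$ rows, and Fact~\ref{fact:poly} computes $XY$ with $\tO(Ln^{\omega(1,1+\log_nt,1)})$ gates.

In general, order the rows and columns of $X$ by color, and cut $X$ into $n\times n$ tiles. Consider the $q$-th strip of $n$ columns, and let $c_q\le c'_q$ be its first and last colors. Its nonzero entries lie in the rows with colors in $[c_q,c'_q]$. These rows form an interval of length at most $2n+R_q$, where $R_q$ counts the rows with color strictly between $c_q$ and $c'_q$. The interval meets at most $4+R_q/n$ tiles of the strip.

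The open intervals $(c_q,c'_q)$ are disjoint, so $\sum_qR_q\le m/h$. There are $\tO(t)$ strips. Hence $\tO(t)$ tiles cover all nonzero entries of $X$, and prefix sums produce a list of them. We multiply each listed tile by the corresponding $n$ rows of $Y$. By Fact~\ref{fact:poly}, this costs $\tO(Ltn^\omega)$ in total.

In either case, the exponents of the required entries of $X$ and $Y$ are given by local procedures. Writing these entries, extracting lowest degrees and taking minima for each $(i,j)$ cost $\tO(Ltn^2)$, which is within the cost of the multiplications.
\end{proof}

For $L\le n^{5/2-\omega}$, the choice $t=\ceil{(n^{5/2-\omega}/L)^{2/3}}$ balances the quantum bound. For $L\le n^{3-\omega}$, the choice $t=\ceil{(n^{3-\omega}/L)^{1/2}}$ balances the classical bound. The resulting costs are
\begin{equation}\label{eq:balance}
\tO\big(L^{1/3}n^{(5+\omega)/3}\big)\ \text{gates}
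\qquad\text{and}\qquad
\tO\big(L^{1/2}n^{(3+\omega)/2}\big)\ \text{classical time.}
\end{equation}
By Proposition~\ref{prop:thr}, the square threshold product satisfies the same bounds with $L=1$.

\section{Applications: Floating-Point and Fixed-Point Distance Products}

\subsection{The Floating-Point Distance Product}

As in~\cite{BKW}, we treat summands of similar magnitude separately from summands of very different magnitude. The former go into one rounded product that covers all magnitudes together. The latter need only a threshold product.

\begin{proof}[Proof of Theorem~\ref{th:float}]
Increase $w$ if necessary so that $w>\ell$. The map $\tr$ is nondecreasing and idempotent. We need two further properties. Let $a$ be a positive floating-point number, let $v\ge0$ be finite, and put $u=2^{e(a)-\ell}$.
\begin{enumerate}
\item[(i)] If $v<2^{e(a)-w+1}$, then $\tr(a+v)=\tr(a)$.

Indeed, $a$ and $\tr(a)+u$ are both multiples of $2^{e(a)-w+1}$, and the second is larger. Hence $a\le a+v<\tr(a)+u\le2^{e(a)+1}$.

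\item[(ii)] We have $\tr(a+v)=\tr\big(u\floor{(a+v)/u}\big)$.

Indeed, $e(a+v)\ge e(a)$, so $\tr(a+v)$ is a multiple of $u$. Hence $\tr(a+v)\le u\floor{(a+v)/u}\le a+v$, and applying $\tr$ proves the claim.
\end{enumerate}

A local procedure can compute $\tr(A[i,k]+B[k,j])$: it uses (i) when the exponents differ by at least $w$, and exact addition otherwise. Listing all $n^3$ triples therefore solves the problem with $\tO(n^{5/2})$ gates, or in classical time $\tO(n^3)$. Put $L=2^{\ell+1}$. This proves the quantum bound when $L>n^{5/2-\omega}$, and the classical bound when $L>n^{3-\omega}$. In the remaining cases~\eqref{eq:balance} applies, and we proceed as follows.\vspace{2mm}

\noindent{\bf Step 1.}
Compute the $(\min,\max)$-product $M$ of $A$ and $B$ with two threshold products. We have $M[i,j]\le C[i,j]\le2M[i,j]$. This settles the pairs with $M[i,j]\in\{0,\infty\}$, which we ignore from now on.

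For any other pair, put $E[i,j]=e(M[i,j])$. If $k$ attains $C[i,j]$, then $\max(A[i,k],B[k,j])$ lies between $M[i,j]$ and $2M[i,j]$. Its exponent is therefore $E[i,j]$ or $E[i,j]+1$.\vspace{2mm}

\noindent{\bf Step 2.}
Put $B'[k,j]=2^{e(B[k,j])+w}$, leaving the entries $0$ and $\infty$ unchanged. By (i), the inequality $B'[k,j]\le A[i,k]$ implies $\tr(A[i,k]+B[k,j])=\tr(A[i,k])$. Thus $\tr((A\thr B')[i,j])$ is the least truncated sum over all $k$ that satisfy this inequality. Report this value for $(i,j)$.\vspace{2mm}

\noindent{\bf Step 3.}
Build a rounded product whose links are pairs $(k,c)$, where the integer $c$ is the color. For each positive finite entry of $A$, create the left record
\[
\big(i,\ (k,c),\ A[i,k]/2^{c-\ell}\big)\qquad\text{with }c=e(A[i,k]).
\]
For each positive finite entry of $B$, create the $w$ right records
\[
\big((k,c),\ j,\ B[k,j]/2^{c-\ell}\big)\qquad\text{with }e(B[k,j])\le c<e(B[k,j])+w.
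\]
There are at most $(w+1)n^2$ records. Their values lie in $[0,L)$ and have $O(w)$ bits. Solve the instance twice, with $\chi=E$ and with $\chi=E+1$. Each time, report $\tr(2^{\chi[i,j]-\ell}D[i,j])$. By (ii), this is the least truncated sum over all $k$ such that
\[
e(A[i,k])=\chi[i,j]\qquad\text{and}\qquad 0\le e(A[i,k])-e(B[k,j])<w .
\]

Repeat Steps 2 and 3 for $(B^T,A^T)$ and transpose the results. For each pair, output the least reported value.

Every finite reported value equals $\tr(A[i,k]+B[k,j])$ for some $k$, and so is at least $\tr(C[i,j])$. Conversely, let $k$ attain $C[i,j]$. By symmetry we may assume that $A[i,k]\ge B[k,j]$. If $B[k,j]=0$, or if the exponents differ by at least $w$, then Step 2 covers $k$. Otherwise Step 3 covers $k$, because $e(A[i,k])\in\{E[i,j],E[i,j]+1\}$. The output is therefore $\tr(C[i,j])$.

We used a constant number of threshold and rounded products, so~\eqref{eq:balance} gives both bounds.
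\end{proof}

The bottleneck path part of Corollary~\ref{cor:maxmin} follows by squaring the capacity matrix, with $\infty$ on its diagonal, $\ceil{\log_2n}$ times. For shortest paths we obtain the following.

\begin{corollary}\label{cor:apsp}
Consider an $n$-vertex directed graph with nonnegative floating-point weights, and let $1/\poly(n)\le\varepsilon<1$. All pairwise distances can be approximated within relative error $\varepsilon$, with high probability, by a quantum circuit of size $\tO(\varepsilon^{-1/3}n^{(5+\omega)/3})$. The same can be done deterministically in classical time $\tO(\varepsilon^{-1/2}n^{(3+\omega)/2})$.
\end{corollary}

\begin{proof}
Let $q=\ceil{\log_2n}$ and $\ell=\ceil{\log_2(q/\varepsilon)}$. Start from the weight matrix with zero diagonal, and square it $q$ times using Theorem~\ref{th:float}. We have $(1-2^{-\ell})v\le\tr(v)\le v$ for all $v\ge0$. By induction, each final entry is at most the true distance and at least $(1-2^{-\ell})^q\ge1-\varepsilon$ times that distance.
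\end{proof}

\subsection{The Fixed-Point Distance Product}

Here all entries of the product share one unit, so a single color suffices and rectangular multiplication applies. The inputs may be far larger than $W$ in absolute value, and we use the links to handle their cancellation.

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
Put $L=2^\ell$. Write the finite entries as
\[
A[i,k]=W\big(a_{ik}+x_{ik}/L\big),\qquad B[k,j]=W\big(b_{kj}+y_{kj}/L\big),
\]
where $a_{ik},b_{kj}$ are integers and $x_{ik},y_{kj}\in[0,L)$. If $0\le A[i,k]+B[k,j]<W$, then $a_{ik}+b_{kj}\in\{0,-1\}$.

For each $\gamma\in\{0,1\}$, form the one-color rounded product with the records
\[
\big(i,\ (k,a_{ik}),\ x_{ik}\big)\qquad\text{and}\qquad\big((k,-b_{kj}-\gamma),\ j,\ y_{kj}\big),
\]
and let $D_\gamma$ be its output. Then $D_\gamma[i,j]-\gamma L$ is the minimum of $\floor{L(A[i,k]+B[k,j])/W}$ over all $k$ with $a_{ik}+b_{kj}=-\gamma$. When $0\le C[i,j]<W$, one of the two instances includes an optimal $k$. Hence
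\[
\floor{LC[i,j]/W}=\min\big(D_0[i,j],\,D_1[i,j]-L\big).
\]
The bounds in terms of $\omega$ follow from~\eqref{eq:balance}, or from listing all triples when $L$ is too large for~\eqref{eq:balance}.

For the numerical bound, write $L=n^\mu$. If $\mu\ge1/4$, the circuit of size $\tO(n^{5/2})$ suffices. Otherwise take $t=\ceil{n^\tau}$, where
\[
\tau=(1-4\mu)\tau_0,\qquad \tau_0=(\sqrt{10}-2)/6 .
\]
By Proposition~\ref{prop:round} and Fact~\ref{fact:rect}, the exponent of the circuit size is at most
\[
\max\Big\{\mu+2+\tau+\frac1{4(1+\tau)},\ \ \frac{5-\tau}2\Big\}.
\]
The two expressions agree at $\mu=1/4$. They also agree at $\mu=0$, since $6\tau_0^2+4\tau_0=1$. As functions of $\mu$, the first is convex and the second is affine, so the second is the maximum throughout $[0,1/4]$. It equals $(5-\tau_0)/2+2\tau_0\mu$, which is at most $2.4032+0.3875\mu$.
\end{proof}

\section{Thin $(\max,\min)$ Matrix Multiplication}

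For $b\le1/2$, Proposition~\ref{prop:thr} costs $\tO(tn^2+n^2\sqrt{n^b/t})$, which is $\tO(n^{2+b/3})$ at the best $t$. The first term is already the size of the $t$ products, so we can gain only by not writing them out. Alman and Vassilevska Williams~\cite{AV} showed that the entries of a sufficiently thin product can be made available after subquadratic preprocessing; see also~\cite{ANV}. We use the following version.

\begin{fact}[{Uzna\'nski~\cite[Theorem 1.3]{UznMinMax}}]\label{fact:ds}
For every $\xi>0$ there is a $\zeta>0$ with the following property. For $0<b\le1/2$, Boolean matrices of sizes $n\times\ceil{n^b}$ and $\ceil{n^b}\times n$ can be preprocessed deterministically in time $O(n^{2-\zeta})$, after which any adaptively chosen entry of their integer product can be computed in time $O(n^\xi)$.
\end{fact}

We modify the proof of Proposition~\ref{prop:thr} so that each output needs only $O(\log n)$ product entries. Binary search with a separate threshold for each output is also used in~\cite{UznMinMax}.

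\begin{proof}[Proof of Theorem~\ref{th:thin}]
We compute the $(\min,\max)$-product $M$. Let $d=\ceil{n^b}$, and form the ranks, levels, pieces, segments and matrices $Y_r$ of Proposition~\ref{prop:thr}. Let $\theta_r$ be the largest rank in level $r$. Define Boolean matrices by
\begin{align*}
U_r[i,k]=1&\iff A[i,k]\le\theta_r,\\
V_r[k,j]=1&\iff B[k,j]\le\theta_r,\\
X'_r[p,\sigma]=1&\iff A[i_p,k_\sigma]\in\sigma\ \text{ and }\ A[i_p,k_\sigma]\le\max p,
\end{align*}
where $p$ and $\sigma$ range over the pieces and segments of level $r$. Preprocess all products $U_rV_r$ and $X'_rY_r$ using Fact~\ref{fact:ds} with $\xi=b/6$. Each of them splits into $O(1)$ products of the required shape.

The entry $(U_rV_r)[i,j]$ is positive exactly when $M[i,j]\le\theta_r$. A binary search therefore finds the level $r$ that contains $M[i,j]$.

For a piece $p$ of row $i$ in that level, $(X'_rY_r)[p,j]$ is positive exactly when some far triple $(i,k,j)$ has $A[i,k]$ in $p$ or in a lower piece of the same level. A second binary search therefore finds the lowest piece of row $i$ in level $r$ that contains a far triple for $(i,j)$, if there is one. Use this piece as $p(i,j)$, and apply Lemma~\ref{lem:search} to the candidates (a) and (b) of Proposition~\ref{prop:thr}.

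Every candidate for $(i,j)$ is a valid triple, so its value is at least $M[i,j]$. Suppose that $M[i,j]$ is an entry $A[i,k]$ of $A$. Then $(i,k,j)$ is the valid triple of least value for $(i,j)$, and $A[i,k]$ lies in level $r$. As before, this triple appears in (a) if it is far, and in (b) otherwise. Running the same procedure on $(B^T,A^T)$, with the same ranks, covers the case where $M[i,j]$ is an entry of $B$. The smaller of the two answers is $M[i,j]$.

Let $\eta=\min(\zeta,b)/2$ and $t=\ceil{n^{b/3+\eta}}\le d$. The costs are as follows.
\begin{itemize}
\item Building the Boolean matrices takes $\tO(tnd)\le\tO(n^{1+11b/6})\le\tO(n^2)$.
\item Preprocessing them takes $O(tn^{2-\zeta})\le O(n^{2+b/3-\eta})$.
\item The binary searches take $\tO(n^{2+b/6})$.
\item The quantum circuits have size $\tO(n^2\sqrt{d/t})=\tO(n^{2+b/3-\eta/2})$.
\end{itemize}
Since $\eta/4\le b/8<b/6$, the theorem holds with $\delta=\eta/4$.
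\end{proof}

This argument does not extend to $b=1$. There it would need entry queries for square products with preprocessing time polynomially below $n^{9/4}$ and query time polynomially below $n^{5/12}$. We do not know such a data structure.

\section*{Appendix: Proofs of Lemmas~\ref{lem:lookup} and~\ref{lem:search}}

\begin{proof}[Proof of Lemma~\ref{lem:lookup}]
Run the $s'$ executions in lockstep for a fixed number $\polylog(n)$ of steps, each containing one read. The work between reads takes $\polylog(n)$ gates per execution.

To serve one round of reads, tag each request with the number of its execution. Sort the $s'$ requests together with the $s$ table words by address, placing each table word before the requests for it. A segmented prefix computation copies each table word to the requests that follow it. A second sort, by tag, returns the answers to their executions. One round costs $\tO(s+s')$ gates.
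\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
We keep the best value seen so far in each slot, initially $\infty$, and improve these values in rounds.

Let $N'$ be a power of two with $2(N+s)\le N'<4(N+s)$. The search space has $N'$ elements: the $N$ indices of the list, $s$ dummies that are always marked, and padding that is never marked. In a given round, an index is marked if it is not void and its value is strictly below the current best of its slot. Let $R$ be the number of marked indices, and put $K=R+s$. Then $s\le K\le N'/2$.\vspace{2mm}

\noindent{\bf One search.}
Let $T$ be the least power of two that is at least $\sqrt{N'/s}$. Starting from the uniform superposition, apply a number of Grover iterations chosen uniformly from $\{0,\dots,T-1\}$, and measure.

Define $\theta\in(0,\pi/4]$ by $\sin^2\theta=K/N'$. By~\cite[Lemma 2]{BBHT}, the outcome is marked with probability
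\[
\frac12-\frac{\sin(4T\theta)}{4T\sin(2\theta)} .
\]
This is at least $1/4$, because $\sin(2\theta)\ge\sqrt{K/N'}\ge1/T$. By symmetry, each marked element is the outcome with probability at least $1/(4K)$.\vspace{2mm}

\noindent{\bf One round.}
Run $S=\ceil{c's\ln n}$ such searches simultaneously, with independent iteration counts, where $c'$ is a large constant.

By Lemma~\ref{lem:lookup}, a Boolean circuit of size $\tO(s)$ computes the marking bits of all $S$ search registers from the table and the current best values. Run this circuit reversibly, apply a phase flip for each marking bit, and run the circuit backwards. All workspace returns to zero, so the resulting unitary is exactly the tensor product of the $S$ individual phase oracles. In particular, the searches remain independent.

The reflections about the uniform state cost $\tO(s)$ gates together. Each search has a counter that switches off both of its reflections once its iterations are complete. A round thus costs $\tO(Ts)=\tO(s+\sqrt{Ns})$ gates. After the measurements, we evaluate the sampled candidates and update the best values by sorting, with $\tO(s)$ further gates.\vspace{2mm}

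\noindent{\bf Progress.}
Put $h=\ceil{K/(4s)}$. Consider a slot with at least $h$ marked indices, and order them by value. The probability that the round samples none of the first $h$ is at most
\[
\Big(1-\frac h{4K}\Big)^S\le\exp\Big(-\frac S{16s}\Big)\le n^{-c'/16}.
\]
If one of them is sampled, at most $h-1$ indices of this slot remain marked. The other slots had at most $h-1$ marked indices to begin with.

By a union bound, with high probability at most $s(h-1)<(R+s)/4$ indices are marked after the round. If $R>3s$, this number is less than $R/3$. If $R\le3s$, then $h=1$ and no index remains marked. After $O(\log n)$ rounds, therefore, every slot holds its least value with high probability.
\end{proof}

\end{document}
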